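# A short proof of finite-time convergence to an ε-efficient Nash equilibrium in potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maddux, Ouhamma, Catic and Kamgarpour bounded the number of rounds after which log-linear learning is, in expectation, within $\epsilon$ of the maximum of the potential. We give a half-page proof of their theorem from the identities of Pythagoras and Parseval. It uses no log-Sobolev inequality, no auxiliary Markov chain and no theorem on mixing times. The bound also improves. For $N$ players, $A$ actions and rationality $\beta$, and under the same condition on $\beta$, it suffices to play $2Ne^{\beta}(N\log A+\beta)$ rounds, whereas the original bound is $N^2A^5e^{4\beta}$ times a logarithmic factor. The argument extends to binary log-linear learning.

## 1 Introduction

In a potential game [13], a single function records what any player gains by changing her own action. The maximizers of this function are Nash equilibria, and they are the desirable ones when the potential measures collective performance. Log-linear learning [6] is a decentralized rule that favors them in the long run.

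Maddux, Ouhamma, Catic and Kamgarpour [12] quantified how long this takes in an arbitrary potential game. The purpose of this paper is to prove their main theorem as directly as possible.

### 1.1 Related work

Finite-time guarantees were first obtained for special classes, such as routing games [4] and games with interchangeable players [15]. The proof in [12] for general games bounds a log-Sobolev constant through three successive comparisons of Markov chains. It then relies on [9] for the log-Sobolev constant of the cycle, for its tensorization, and for the passage to mixing times.

A shorter route is already available in the literature. Auletta, Ferraioli, Pasquale, Penna and Persiano [5, Lemma 3.3 and Theorem 3.4] bound the relaxation time by $2ANe^\beta$ and deduce a mixing-time bound. Together with an estimate of the stationary distribution, this yields the theorem of [12], and it is the closest earlier work that we know. Their proof has five parts:

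1. nonnegativity of the spectrum;
2. a coupling for the chain with $\beta=0$;
3. a theorem that converts couplings into spectral gaps;
4. a system of paths, with a congestion estimate and the path comparison theorem;
5. the bound on the mixing time in terms of the relaxation time.

Alternatively, one can apply the Holley–Stroock perturbation principle [11] to the tensorization of entropy, as in [7, Lemma 2.2], or of variance [10], and then pass to total variation.

The ideas behind our proof are classical. Viewing a Gibbs update as an orthogonal projection goes back to Amit [1] (see also [8]), who treated bounded perturbations of Gaussians in [2]. Averaging Pythagoras' identity over a random projection is familiar from the randomized Kaczmarz method [17]. Inequality (7) below is the Efron–Stein inequality [10] with its usual Fourier proof [14], and the change of weights that follows it is the idea of [11]. Measuring convergence by relative error is also standard [16].

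### 1.2 Contributions

Our only lemma is a spectral-gap estimate that could be assembled from [10, 11], and we claim no novelty for its statement. Our contributions are the following.

- We give a self-contained proof of the main theorem of [12], with a smaller convergence time and without the assumption $A\ge4$ (Theorem 1).
- We obtain the same guarantee for binary log-linear learning, at the price of a factor of 4 (Corollary 3).
- We observe that the logarithmic factor printed in the statement of [12] differs from the one derived in its proof, and that the printed version is false for very small $\beta$ (Appendix A). Theorem 1 implies the derived version in all cases, and the printed version whenever that factor is at least $1/50$.

Two choices keep the proof short.

- **Only one chain appears.** An update by player $i$ erases every Fourier coefficient that involves her action, whatever the potential is. We therefore apply Parseval's identity to the actual updates. No transition probabilities, Dirichlet forms or conditional variances have to be compared.
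- **Only one function is tracked.** We follow the shortfall of the potential from its maximum and show that its expectation drops to at most twice its long-run value. No distance between distributions is needed, and $\epsilon$ enters only through the choice of $\beta$.

*Notations:* We write $[N]=\{1,\dots,N\}$, and $\mathbb Z_A$ for the integers modulo $A$. Logarithms are natural. A real number is identified with the corresponding constant function.

## 2 Problem setup

There are $N$ players, each choosing from a set $\mathcal A$ of $A$ actions, which we label by $\mathbb Z_A$. For a profile $a\in\mathcal A^N$, the profile $(b,a_{-i})$ is obtained by replacing the action of player $i$ with $b$. The utilities $U_i$ admit a potential $\Phi:\mathcal A^N\to[0,1]$, meaning that
$$
U_i(b,a_{-i})-U_i(a)=\Phi(b,a_{-i})-\Phi(a)\qquad\text{for all } i,\ a,\ b .
$$

Let $\Phi^*=\max_a\Phi(a)$. In the terminology of [12], a profile $a$ is an *efficient Nash equilibrium* if $\Phi(a)=\Phi^*$, and an *$\epsilon$-efficient Nash equilibrium* if $\Phi(a)\ge\Phi^*-\epsilon$. The goal is to reach the latter inequality in expectation. We assume that $\Phi$ is not constant, since otherwise there is nothing to prove.

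## 3 Convergence of log-linear learning

We first describe the learning rule, and then state the theorem and compare it with that of [12].

### 3.1 Algorithm and background

Fix $\beta\ge0$. The initial profile $a^0$ has an arbitrary distribution $\mu^0$. In each round, a uniformly random player $i$ replaces her action in the current profile $a$ by an action $b$ drawn with probability proportional to $e^{\beta U_i(b,a_{-i})}$. We write $a^t$ for the profile after $t$ rounds and $\mu^t$ for its distribution.

Give each profile the weight $w(a)=e^{\beta\Phi(a)}$. By the potential property, the probability of drawing $b$ is proportional to $w(b,a_{-i})$. Hence, for every $f:\mathcal A^N\to\mathbb R$, we have $\mathbb E[f(a^t)\mid a^0=a]=P^tf(a)$, where
$$
P=\frac1N\sum_{i=1}^NP_i,\qquad P_if(a)=\frac{\sum_{b}w(b,a_{-i})\,f(b,a_{-i})}{\sum_{b}w(b,a_{-i})}. \tag{1}
$$

### 3.2 Convergence time in general potential games

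Let $K$ be the number of maximizers of $\Phi$, denoted $A_*^N$ in [12]. Let $\Delta\in(0,1]$ be the difference between the two largest distinct values of $\Phi$.

**Theorem 1.** *Let $\epsilon\in(0,1)$, and let the players follow log-linear learning with a parameter $\beta\ge0$ such that*
$$
\beta\ge\frac1\Delta\log\left(\frac{A^N-K}{K}\Big(\frac2\epsilon-1\Big)\right). \tag{2}
$$
*Then, for every initial distribution,*
$$
\mathbb E_{a\sim\mu^t}[\Phi(a)]\ge\Phi^*-\epsilon\qquad\text{for all } t\ge T:=2Ne^\beta\,(N\log A+\beta).
$$

For example, $\beta=\frac1\Delta\log\frac{2A^N}{\epsilon}$ satisfies (2) and gives $T\le\frac{4N}{\Delta}\big(\frac{2A^N}{\epsilon}\big)^{1/\Delta}\log\frac{2A^N}{\epsilon}$. The proof is in Section 4.

**Comparison with [12].** The main theorem of [12] assumes (2) and $A\ge4$. It asserts the same conclusion for $t\ge CL$, where $C=\frac{25}{16\pi^2}N^2A^5e^{4\beta}$. The factor $L$ takes one form in the proof and another in the statement:
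$$
L_{\rm proof}=\log\log(A^Ne^\beta)+2\log\tfrac4\epsilon,\qquad L_{\rm stated}=\log\log A^N+\log\beta+2\log\tfrac4\epsilon .
$$
For $A\ge4$ we have $N\log A+\beta\le e^\beta N\log A$ and $\frac{25}{16\pi^2}A^5\ge100\log A$. Therefore
$$
T\le2N^2e^{2\beta}\log A\le C/50,
$$
and Theorem 1 gives the conclusion for all $t\ge CL$ whenever $L\ge1/50$.

This always holds for $L_{\rm proof}$, which exceeds $2$. It holds for $L_{\rm stated}=\log\big(16\beta N\log (A)/\epsilon^2\big)$ as soon as $\beta\ge\epsilon^2/(20N)$. The latter is automatic if at most a third of the profiles are optimal, because (2) then forces $\beta\ge\log2$. Some lower bound on $L_{\rm stated}$ is necessary, as Appendix A shows.

*Table 1: Convergence times under condition (2).*

| Source | Tools | Convergence time |
|---|---|---|
| [12], for $A\ge4$ | Log-Sobolev constants, three chain comparisons | $\frac{25}{16\pi^2}N^2A^5e^{4\beta}L$ |
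| Deduced from [5] | Coupling, path comparison, spectral mixing bound | $2ANe^\beta\big(N\log A+\beta+\log\frac2\epsilon\big)$ |
| Theorem 1 | Pythagoras, Parseval | $2Ne^\beta(N\log A+\beta)$ |

## 4 Proof of Theorem 1

Write $\|f\|^2=\sum_af(a)^2$, $\ \langle f,g\rangle_w=\sum_aw(a)f(a)g(a)$ and $\|f\|_w^2=\langle f,f\rangle_w$. Since $1\le w\le e^\beta$,
$$
\|f\|^2\le\|f\|_w^2\le e^\beta\|f\|^2. \tag{3}
$$
We need one lemma, which is proved in Section 4.1.

**Lemma 2.** *If $\langle f,1\rangle_w=0$, then $\langle Pf,1\rangle_w=0$ and $\|Pf\|_w^2\le\big(1-\frac1{Ne^\beta}\big)\|f\|_w^2$.*

*Proof (Theorem 1).* Let $r=\Phi^*-\Phi$ be the shortfall, $Z=\sum_aw(a)\le A^Ne^\beta$ the total weight, and $m=\langle r,1\rangle_w/Z$ the weighted mean of $r$.

**The mean is at most $\epsilon/2$.** This step is as in [12]. By (2), the total weight of the non-maximizers divided by that of the maximizers is at most $\frac{A^N-K}{K}e^{-\beta\Delta}\le(\frac2\epsilon-1)^{-1}$. So the non-maximizers carry at most a fraction $\epsilon/2$ of $Z$. As $r\le1$ and $r$ vanishes on the maximizers, $m\le\epsilon/2$.

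**The expected shortfall is at most twice the mean.** We have $\langle r-m,1\rangle_w=0$, $r\ge0$ and $w\ge1$, so
$$
\|r-m\|_w\le\|r\|_w\le\sum_a\sqrt{w(a)}\,r(a)\le Zm. \tag{4}
$$
Apply Lemma 2 $t$ times. For every profile $a$ and every $t\ge T$, we get
$$
P^tr(a)-m\le\|P^t(r-m)\|_w\le e^{-t/(2Ne^\beta)}Zm\le m. \tag{5}
$$
Thus $P^tr(a)\le2m\le\epsilon$. Averaging over $a\sim\mu^0$ proves the theorem. ∎

### 4.1 Proof of Lemma 2

**Pythagoras.** By (1), the function $P_if$ does not depend on $a_i$, and $w\cdot(f-P_if)$ sums to zero over $a_i$ for each fixed $a_{-i}$. So $f-P_if$ is $w$-orthogonal to both $1$ and $P_if$. The first fact gives $\langle Pf,1\rangle_w=0$, and the second gives
$$
\|f-P_if\|_w^2=\|f\|_w^2-\|P_if\|_w^2. \tag{6}
$$

**Parseval.** Let $\omega$ be a primitive $A$-th root of unity, and let $\hat f(k)=A^{-N/2}\sum_af(a)\,\omega^{k\cdot a}$ for $k\in\mathbb Z_A^N$. Every $k\ne0$ has a coordinate $k_i\neq0$. For that $i$ we have $\widehat{P_if}(k)=0$, because $P_if$ does not depend on $a_i$. Hence, with $\bar f$ the unweighted average of $f$,
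$$
\|f-\bar f\|^2=\sum_{k\ne0}|\hat f(k)|^2\le\sum_i\sum_k\big|\hat f(k)-\widehat{P_if}(k)\big|^2=\sum_i\|f-P_if\|^2. \tag{7}
$$

**Combination.** We obtain
$$
\|f\|_w^2\overset{(i)}{\le}\|f-\bar f\|_w^2\overset{(ii)}{\le}e^\beta\sum_i\|f-P_if\|_w^2\overset{(iii)}{\le}Ne^\beta\big(\|f\|_w^2-\|Pf\|_w^2\big). \tag{8}
$$
Here (i) holds because $f$ is $w$-orthogonal to constants, and (ii) follows from (3) and (7). Step (iii) follows from (6) and the convexity bound $\|Pf\|_w^2\le\frac1N\sum_i\|P_if\|_w^2$. Rearranging (8) proves the lemma. ∎

## 5 Reduced feedback

The log-Sobolev estimate of [12] also covers binary log-linear learning [3], with a loss of a factor of 8. Our argument covers it too. Under this rule, the selected player draws a uniform trial action and chooses between it and her current action, with probabilities proportional to $e^{\beta U_i}$.

**Corollary 3.** *Theorem 1 holds for binary log-linear learning, with $4T$ in place of $T$.*

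*Proof.* For $i\in[N]$ and $s\in\mathbb Z_A$, define the involution $\tau_{i,s}(a)=(s-a_i,a_{-i})$. Let $P_{i,s}f(a)$ be the $w$-weighted average of $f$ over $\{a,\tau_{i,s}(a)\}$. If $s$ is uniform, so is the trial action $s-a_i$. One round therefore corresponds to $P=\frac1{NA}\sum_{i,s}P_{i,s}$. As before, each $P_{i,s}$ preserves $\langle f,1\rangle_w$ and satisfies (6).

The function $g_i=\frac1A\sum_sf\circ\tau_{i,s}$ does not depend on $a_i$, so (7) holds with $g_i$ in place of $P_if$. Since $P_{i,s}f$ is invariant under $\tau_{i,s}$, the triangle inequality gives $\|f-f\circ\tau_{i,s}\|\le2\|f-P_{i,s}f\|$. By convexity,
$$
\|f-\bar f\|^2\le\sum_i\|f-g_i\|^2\le\frac4A\sum_{i,s}\|f-P_{i,s}f\|^2 .
$$
The steps in (8) now give Lemma 2 with $4Ne^\beta$ in place of $Ne^\beta$. The proof of Theorem 1 then applies for $t\ge4T$. ∎

## 6 Conclusion

The convergence theorem of [12] rests on two facts. Each update is a weighted orthogonal projection onto the functions that ignore one player, and the weights differ by a factor of at most $e^\beta$. Used directly, these facts give a short proof and a smaller convergence time, under both full and two-point feedback. We have not revisited the results of [12] on symmetric games or perturbed dynamics.

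## Appendix A. The printed threshold for very small β

We show that the threshold $CL_{\rm stated}$ of Section 3.2 is not valid for every $\beta>0$, even when it is positive.

Take $A=4$, $N\ge3$ and $\epsilon=1/2$. Let $U_i=\Phi$ for all $i$, where $\Phi(a)=0$ if $a_1=0$ and $\Phi(a)=1$ otherwise. Then $\Delta=1$ and $K=3\cdot4^{N-1}$, so (2) reads $\beta\ge0$.

Start from a profile with $a_1=0$. The potential stays at zero unless player 1 is selected. For every $\beta$, it follows that
$$
\mathbb E_{a\sim\mu^1}[\Phi(a)]\le\frac1N<\Phi^*-\epsilon .
$$
However, $CL_{\rm stated}$ tends to zero as $\beta$ decreases to $\epsilon^2/(16N\log4)$, and it is negative below that value. For $\beta$ near or below that value, the printed threshold therefore admits $t=1$, where the conclusion fails. Neither the threshold $CL_{\rm proof}$ nor Theorem 1 is affected.
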